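\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\off}{\mathsf{offset}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}

\title{Breaking Ties in Objective Improvement\\ for Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy objective improvement solves a discounted payoff game by alternating two steps: it selects an edge of least offset at every vertex, and it minimises the sum of the selected offsets with a linear program.
Noise on the weights makes these programs non-degenerate, but it does not make the selection unique: every corner other than the valuation of the game has a tie.
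We ask whether it matters how these ties are broken, and find that it separates polynomial from superpolynomial smoothed complexity.
When ties are broken at random, the expected number of linear programs on a randomly perturbed game is polynomial for every fixed discount factor, from every initial strategy.
When the current edge is kept, or a fixed order is used, there are, for every fixed discount factor above $1/2$, games with $n$ vertices that need $2^{\Omega(\sqrt n)}$ linear programs.
This holds after every perturbation up to a small constant size, from an initial strategy that depends on the perturbation.
For a fixed discount factor below $1/3$, every way of breaking ties has polynomial smoothed complexity.
\end{abstract}

\section{Introduction}

In a discounted payoff game, a maximiser and a minimiser steer a token through a finite weighted graph and compete over the discounted sum of the weights it passes.
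Parity and mean-payoff games reduce to these games, which are traditionally solved by value iteration or by strategy improvement.

Dell'Erba, Dumas, and Schewe~\cite{DDS26} have proposed a symmetric alternative, \emph{objective improvement}.
Every edge contributes an inequation, whose slack is called its offset.
A joint strategy selects one edge per vertex, a linear program minimises the sum of the selected offsets, and the strategy is then updated.
Their implementation updates greedily: a vertex moves to an edge of least offset if this is strictly better than its current edge.
To avoid degeneracy, they suggest adding random noise to the weights.

One would expect noise to remove all ties between edges, as it does for strategy improvement.
Here it cannot.
A corner of the constraint system has at least as many tight edges as the game has vertices.
As long as some vertex has no tight outgoing edge, another vertex has two.
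The algorithm therefore meets ties until it reaches the valuation of the game, and we ask: \emph{does it matter how they are broken?}

We answer this by counting linear programs on perturbed games.
Let $n$ and $m$ be the numbers of vertices and edges, let $\lambda$ bound the discount factors, and let $h=1/(1-\lambda)$.
In a \emph{smoothed} game, the weights are independent, lie in $[-1,1]$, and have densities bounded by $\phi$.
\begin{enumerate}
\item If ties are broken uniformly at random in every iteration, a smoothed game needs $(m\phi h)^{O(h\log 2h)}$ linear programs in expectation.
This is polynomial for every fixed $\lambda$, and the initial strategy may depend on the weights (Theorem~\ref{thm:random}).
\item If ties are resolved in favour of the current edge, as in the implementation of~\cite{DDS26}, or by a fixed order, no such bound holds.
For every fixed uniform discount factor $\lambda>1/2$, there are games in which every perturbation up to a small constant size leaves some initial strategy that needs $2^{\Omega(\sqrt n)}$ linear programs (Theorem~\ref{thm:lower}).
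\item For fixed $\lambda<1/3$, every greedy implementation needs polynomially many linear programs in expectation on smoothed games, and almost surely makes no non-local update (Theorem~\ref{thm:small}).
This fails for every $\lambda>1/3$ (Observation~\ref{obs:third}).
\end{enumerate}

Non-trivial bounds for objective improvement, whether worst-case or smoothed, were left open in~\cite{DDS26}, and we know of none in the literature.
The polyhedron it works on also underlies the algorithm of Kozachinskiy~\cite{Koz21}.
The greedy iteration is a form of Mangasarian's successive linearisation for complementarity problems~\cite{Man95,Man97}, for which he proved finite termination at a solution or a stationary point.
Exponential lower bounds for two pivoting algorithms for complementarity problems on games, with discount factors close to $1$, are given in~\cite{FJS10}.

Our results concern this method, and do not improve the complexity of solving the games.
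Strategy improvement is strongly polynomial for a fixed discount factor~\cite{HMZ13}, so our lower bound separates it from the implemented form of objective improvement.
Variants of strategy improvement have polynomial smoothed complexity without a fixed discount factor~\cite{LS24,LS26,ACL26}, and a recent preprint gives a strongly polynomial algorithm for every uniform discount factor~\cite[Theorem~2]{LXF26}.

We use the bounded density model~\cite{BV06} of smoothed analysis~\cite{ST04}, and the familiar approach of bounding the smallest improvement from below, as in~\cite{ERV14}.
The closest precedent for our lower bound is due to Michel and Scott~\cite{MS24}, who use many discrete choices to cancel noise up to an exponentially small error in a local search for Max-Cut.
We use this idea too, with a different mechanism.
Their long runs start at random and need adversarial pivoting, while ours follow a deterministic greedy rule from a chosen start.

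\subsection*{Organisation of the Paper}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:outline} shows the role of ties on a small game.
Section~\ref{sec:progress} bounds the progress of a single greedy update, and Section~\ref{sec:smoothed} derives the two upper bounds.
Section~\ref{sec:lower} proves the lower bound.
We close with a discussion in Section~\ref{sec:discuss}.

\section{Preliminaries}\label{sec:prelims}

A \emph{discounted payoff game} consists of a finite directed graph $(V,E)$ without sinks, a partition of $V$ into $V_{\max}$ and $V_{\min}$, and a weight $w_e\in\R$ and a discount factor $\lambda_e\in[0,\lambda]$ for every edge, where $0<\lambda<1$.
We write $n=|V|$, $m=|E|\geq 2$, $h=1/(1-\lambda)$, and $\out(v)$ for the set of edges that leave $v$.
Let $\pi_v=1$ for $v\in V_{\max}$ and $\pi_v=-1$ for $v\in V_{\min}$.
The \emph{offset} of $e=(v,v')$ at $x\in\R^V$ is
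\[
\off(x,e)=\pi_v\,(x_v-w_e-\lambda_e x_{v'}).
\]
A \emph{solution} is a vector at which no offset is negative, and an edge is \emph{tight} if its offset is $0$.
The valuation $\val$ of the game is the only solution at which every vertex has a tight outgoing edge, because these conditions describe the fixed point of a contraction~\cite{Sha53}.

A \emph{basis} is a set of $n$ edges whose offsets have linearly independent linear parts.
A \emph{corner} is a solution at which all edges of some basis are tight.
A game is \emph{sharp} if every corner has exactly $n$ tight edges.

A (joint) \emph{strategy} $\sigma$ selects an edge $\sigma(v)\in\out(v)$ at every vertex; we also read it as a set of edges.
We put
\[
f_\sigma(x)=\sum_{e\in\sigma}\off(x,e),\qquad
\Phi(\sigma)=\min_{x\text{ solution}}f_\sigma(x),\qquad
F(x)=\min_\sigma f_\sigma(x).
\]
A strategy $\sigma'$ is \emph{better} than $\sigma$ if $\Phi(\sigma')<\Phi(\sigma)$.
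It is \emph{greedy} for $x$ if $f_{\sigma'}(x)=F(x)$, that is, if it selects an edge of least offset at every vertex.
We call a corner $x$ \emph{open} if $F(x)>0$.
Every corner other than $\val$ is open.

\subsection{Greedy Objective Improvement}

Starting from some strategy $\sigma$, objective improvement repeats three steps.
\begin{enumerate}
\item Find a corner $x$ that minimises $f_\sigma$. We refer to this as a \emph{call}.
\item If $f_\sigma(x)=0$, return $x$.
\item Update $\sigma$.
\end{enumerate}
An implementation is \emph{greedy} if it updates to a greedy strategy for $x$ whenever $F(x)<f_\sigma(x)$.
In the remaining case, $F(x)=f_\sigma(x)>0$, we say that it \emph{stalls}; this is where~\cite{DDS26} uses non-local updates.
We consider three rules for choosing among the edges of least offset at a vertex.
\begin{itemize}
\item The \emph{conservative} rule keeps the current edge if it is among them.
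\item The \emph{ordered} rule takes the first of them, in an order given with the game.
\item The \emph{random} rule draws one uniformly, independently for all vertices and iterations.
\end{itemize}
In a stall, the first two rules use a fallback that returns some better strategy.
The random rule needs no fallback: it draws a greedy strategy in a stall as well.
The new strategy is never worse than the old one, and we count the next call even if it is not better.

\subsection{Smoothed Games}

In a \emph{$\phi$-smoothed game}, where $\phi\geq1$, the graph, the owners, and the discount factors are arbitrary.
The weights are independent random variables in $[-1,1]$ with densities bounded by $\phi$.
The initial strategy and the choice among optimal corners may depend on the weights.

\begin{obs}\label{obs:box}
A $\phi$-smoothed game is almost surely sharp.
Every strategy has $\Phi(\sigma)\leq 2nh$, and every corner returned by a call has $\|x\|_\infty\leq R:=3nh^2$.
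\end{obs}

\begin{proof}
The point defined by a basis does not depend on the weight of any other edge, so almost surely no other edge is tight there.
As $\|\val\|_\infty\leq h$, all offsets at $\val$ are at most $2h$, and $\Phi(\sigma)\leq f_\sigma(\val)\leq 2nh$.
At a returned corner, every vertex thus has an outgoing edge of offset at most $2nh$.
This gives $\|x\|_\infty\leq 2nh+1+\lambda\|x\|_\infty$.
\end{proof}

\section{Outline and a Motivating Example}\label{sec:outline}

Let $\lambda>1/3$, and consider a game with four vertices.
A maximiser vertex $u$ has a self-loop of weight $-1/2$, and a minimiser vertex $u'$ has a self-loop of weight $1/2$.
Two maximiser vertices $v_1$ and $v_2$ have edges of weight $0$ to both $u$ and $u'$.
The edges $(v_1,u')$ and $(v_2,u)$ have discount factor $1/3$, and all others have discount factor $\lambda$.

Let $\sigma$ move from $v_1$ and $v_2$ to $u$.
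With $t=(1-\lambda)/(\lambda+1/3)$, expanding the offsets shows that
\[
f_\sigma(x)=1+\sum_{i=1,2}\Big((1-t)\,\off(x,(v_i,u))+t\,\off(x,(v_i,u'))\Big).
\]
These four edges form a basis, and $0<t<1$.
The only optimum is therefore $x=0$.
There, $u$ and $u'$ have no tight edge, $v_1$ and $v_2$ have two each, and the algorithm stalls.
A small change of the weights moves this corner and alters the constant $1$, but the identity, the ties, and the stall all remain.

Breaking the tie at $v_i$ the other way turns the coefficient $1-t$ into $-t$, so that the corner is no longer optimal.
Three of the four greedy strategies are thus better than $\sigma$.

The example suggests a mechanical reading.
The objective pushes $x_u$ down and $x_{u'}$ up, and the tied vertices hold them in place.
A tie can bear only a bounded force, and only in the direction set by its selected edge.
We will see that for $\lambda<1/3$ the ties are always too weak.
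For larger $\lambda$ they may be strong enough, but many of them then have to point the right way, which is unlikely under the random rule.
A rule that leaves ties alone can keep them pointing the right way throughout a run.
For $\lambda>1/2$, this allows us to use them as the rigid parts of a counter.

\section{The Progress of a Greedy Update}\label{sec:progress}

In this section, we fix a sharp game and an open corner $x$, and we let $B$ be its basis of tight edges.

\subsection{Ties and Clearance}

Let $D$ be the set of vertices without an outgoing edge in $B$, and let $k=|D|\geq1$.
Let $\tau$ contain the first outgoing edge in $B$, in some fixed order, of every other vertex.
Then $A=B\setminus\tau$ has $k$ elements.
We call a vertex \emph{tied} if it has at least two outgoing edges in $B$, and we call these edges tied as well.
There are between $1$ and $k$ tied vertices, and at most $2k$ tied edges.

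For $t\in\R^D$, let $x^\tau(t)$ be the unique vector that equals $t$ on $D$ and makes the edges of $\tau$ tight.
Following $\tau$ from a vertex leads into a cycle or into $D$.
Hence every coordinate of $x^\tau(t)$ is a constant plus at most one coordinate of $t$, taken with a factor in $[0,1]$.
The gradient $J_e\in\R^D$ of $t\mapsto\off(x^\tau(t),e)$ therefore satisfies $\|J_e\|_2^2\leq2$.
Let $J$ be the $k\times k$ matrix with the rows $J_e$ for $e\in A$.
It is invertible because $B$ is a basis, and it depends on $B$ but not on the weights.

\begin{defi}[Clearance]
Let $\gamma\in(0,1)$ and $r=\lfloor\gamma k\rfloor$.
Let $\alpha$ be the $(r+1)$-th smallest offset at $x$ of an edge outside $B$.
Let $\beta$ be the minimum of $1$ and the $(r+1)$-th smallest singular value of $J$.
The \emph{$\gamma$-clearance} of $x$ is $\alpha\beta$.
\end{defi}

This is well defined and positive, as $r<k$ and at least $k$ edges lie outside $B$.
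We allow $r$ exceptions because noise does not prevent individual offsets from being exponentially small; Section~\ref{sec:lower} relies on this.
Let $N$ consist of $r$ edges outside $B$ with the smallest offsets, and call the other edges outside $B$ \emph{far}.
Far edges have offset at least $\alpha$.

\subsection{The Load on the Ties}

Let $\sigma$ be greedy for $x$.
By linear programming duality, there is a vector $y\geq0$ such that
\[
f_\sigma(z)=\Phi(\sigma)+\sum_{e\in E}y_e\,\off(z,e)\qquad\text{for all }z\in\R^V.
\]
We fix one such $y$ for every $\sigma$, and let $\eta$ be the sum of $y_e$ over the far edges.
Evaluating at $z=x$ gives
\begin{equation}\label{eq:gain}
F(x)-\Phi(\sigma)\geq\alpha\eta .
\end{equation}
Put $\psi_e=[e\in\sigma]-y_e$, where the bracket is $1$ if the condition holds and $0$ otherwise.
Then $\psi_e\leq1$ on $\sigma$ and $\psi_e\leq0$ elsewhere.
The function $\sum_e\psi_e\,\off(\cdot,e)$ is constant, so for every vertex $v$ we have
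\begin{equation}\label{eq:flow}
\pi_v\sum_{e\in\out(v)}\psi_e=\sum_{e=(u,v)}\pi_u\lambda_e\psi_e .
\end{equation}

\begin{lem}\label{lem:load}
If $0<\mu\leq(1-\lambda)/(2\lambda)$, then
\[
\sum_{v\text{ tied}}\max\{\psi_{\sigma(v)},0\}\ \geq\ \mu k-(1+\mu)(r+\eta).
\]
\end{lem}

\begin{proof}
For every vertex $v$, let
\[
a_v=\Big|\sum_{e\in\out(v)}\psi_e\Big|
\quad\text{and}\quad
c_v=\min\Big\{\max\{\psi_{\sigma(v)},0\},\ \sum_{e\in\out(v)\setminus\sigma}y_e\Big\}\leq1 .
\]
Only the selected edge of $v$ can have a positive $\psi_e$, so $\sum_{e\in\out(v)}|\psi_e|=a_v+2c_v$.
Taking absolute values in~\eqref{eq:flow} and summing gives $\sum_v a_v\leq\lambda\sum_v(a_v+2c_v)$.
Thus $\sum_v c_v\geq\mu\sum_v a_v$.

At least $k-r$ vertices of $D$ have only far outgoing edges.
Each of them has $a_v\geq1-\sum_{e\in\out(v)}y_e$, so $\sum_v a_v\geq k-r-\eta$.

If a vertex is not tied and has no outgoing edge in $N$, then all its unselected edges are far, because $\sigma$ is greedy.
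These vertices contribute at most $\eta$ to $\sum_v c_v$.
The other vertices that are not tied contribute at most $r$.
The rest of the sum comes from tied vertices, which proves the claim.
\end{proof}

For small discount factors, the ties cannot bear this load.

\begin{cor}\label{cor:small}
Let $\lambda<1/3$ and $\gamma=\frac{1-3\lambda}{2(1+\lambda)}$.
Then every greedy strategy $\sigma$ for $x$ satisfies $F(x)-\Phi(\sigma)\geq\gamma\alpha\beta$.
\end{cor}

\begin{proof}
The sum in Lemma~\ref{lem:load} is at most $k$.
For $\mu=(1-\lambda)/(2\lambda)$, we obtain $r+\eta\geq\frac{\mu-1}{\mu+1}k=2\gamma k$.
Hence $\eta\geq\gamma k\geq\gamma\beta$, and~\eqref{eq:gain} applies.
\end{proof}

\subsection{Breaking Ties at Random}

For larger discount factors, we show that a small $\eta$ almost determines $\psi$, whichever way the ties are broken.
As $\psi$ is positive only on selected edges, few ways of breaking the ties are compatible with it.

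\begin{lem}\label{lem:random}
Let $\gamma\in(0,1)$ satisfy $32h\gamma\log_2(3/\gamma)\leq1$, and let $\sigma$ be a uniformly random greedy strategy for $x$.
With probability at least $1/2$,
\[
F(x)-\Phi(\sigma)\geq\frac{\alpha\beta}{100nh^2}.
\]
\end{lem}

\begin{proof}
We condition on the edges selected at the vertices of $D$.
This determines which far edges belong to $\sigma$.
Call $\sigma$ \emph{bad} if $\eta\leq\beta/(100nh^2)$.
By~\eqref{eq:gain}, it suffices to show that $\sigma$ is bad with probability at most $1/2$.

\emph{Many ties are loaded.}
For a bad $\sigma$, both $r$ and $\eta$ are at most $k/(16h)$.
With $\mu=1/(2h)$, the sum in Lemma~\ref{lem:load} is then at least $k/(4h)$.
It has at most $k$ terms, each at most $1$.
Hence at least $k/(8h)$ tied edges have $\psi_e>1/(8h)$.

\emph{The loads are close to a space of low dimension.}
Suppose that $\Delta\in\R^E$ satisfies~\eqref{eq:flow} at all vertices outside $D$.
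Summing over these vertices gives $\|\Delta_\tau\|_1\leq\|\Delta_{E\setminus\tau}\|_1+\lambda\|\Delta\|_1$, and thus
\begin{equation}\label{eq:extend}
\|\Delta\|_1\leq2h\,\|\Delta_{E\setminus\tau}\|_1 .
\end{equation}
These equations form a square linear system for $\Delta_\tau$, which is non-singular by~\eqref{eq:extend}.
Every vector on $E\setminus\tau$ therefore has exactly one extension that satisfies them.

Let $S\subseteq\R^A$ be spanned by left singular vectors of $J$ for its $r$ smallest singular values.
For every $\xi$, the Euclidean distance of $J^{-\top}\xi$ from $S$ is at most $\|\xi\|_2/\beta$.
Let $\mathcal L$ be the set of all $\tilde\psi\in\R^E$ that satisfy~\eqref{eq:flow} outside $D$, have $\tilde\psi_e=[e\in\sigma]$ on the far edges, and satisfy
\[
\tilde\psi_A\in -J^{-\top}\sum_{e\notin B}\tilde\psi_eJ_e+S .
\]
This is an affine space of dimension at most $2r$, parametrised by $\tilde\psi_N$ and $S$.
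It does not depend on the choices at the tied vertices.

Differentiating the constant function $\sum_e\psi_e\,\off(x^\tau(t),e)$ gives $J^\top\psi_A+\sum_{e\notin B}\psi_eJ_e=0$.
Choose $\tilde\psi_N=\psi_N$, and let $\xi=\sum_{e\text{ far}}y_eJ_e$, so that $\|\xi\|_2\leq2\eta$.
Then
\[
\psi_A=-J^{-\top}\sum_{e\notin B}\tilde\psi_eJ_e+J^{-\top}\xi .
\]
Replacing $J^{-\top}\xi$ by its projection onto $S$ yields a $\tilde\psi\in\mathcal L$ whose $\ell_1$-distance from $\psi$ outside $\tau$ is at most $\eta+2\sqrt k\,\eta/\beta\leq3n\eta/\beta$.
For a bad $\sigma$, inequality~\eqref{eq:extend} now gives
\[
\|\psi-\tilde\psi\|_1\leq 6nh\eta/\beta<1/(16h).
\]

\emph{Counting.}
For $\tilde\psi\in\mathcal L$, let $U(\tilde\psi)$ be the set of tied edges with $\tilde\psi_e>1/(16h)$, and let $\mathcal U$ be the family of these sets.
By the previous two steps, and because $\psi\leq0$ outside $\sigma$, every bad $\sigma$ contains a member of $\mathcal U$ with at least $k/(8h)$ elements.

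The family $\mathcal U$ shatters no set of $2r+1$ edges.
Indeed, on such a set all members of $\mathcal L$ satisfy a common equation $\sum_e b_e(\tilde\psi_e-1/(16h))=b_0$ in which not all $b_e$ vanish.
After a change of sign, either $b_0<0$, or $b_0=0$ and some $b_e$ is positive.
In both cases, no $U(\tilde\psi)$ meets the set in exactly the edges with $b_e>0$.
The Sauer--Shelah lemma~\cite{Sau72} says that a family of subsets of an $M$-element set that shatters no set of size $d+1$ has at most $\sum_{i\leq d}\binom Mi$ members.
Thus
\[
|\mathcal U|\leq\sum_{i\leq2r}\binom{2k}{i}\leq(3/\gamma)^{2\gamma k}\leq2^{k/(16h)}.
\]
A fixed set $U$ of tied edges is contained in $\sigma$ with probability at most $2^{-|U|}$.
If $r=0$, then $\mathcal U$ has a single member, which must be non-empty for a bad $\sigma$ to exist, and we are done.
Otherwise $k\geq1/\gamma\geq16h$, and $\sigma$ is bad with probability at most $2^{k/(16h)-k/(8h)}\leq1/2$.
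\end{proof}

The implementation in~\cite{DDS26} leaves a stall by trying random stale strategies, which in a stall are exactly the greedy ones.
Its authors observed that this did not run into long plateaux.
Lemma~\ref{lem:random} proves this for uniform draws, regardless of the discount factors.

\begin{cor}
In a stall of a sharp game, at least half of the greedy strategies are better than the current strategy.
\end{cor}

\section{Smoothed Upper Bounds}\label{sec:smoothed}

It remains to show that noise gives a reasonable clearance to all corners that a call can return.
There may be exponentially many choices for $\tau$ even when $k$ is small.
We avoid a union bound over them by adding up volumes instead.

\begin{lem}\label{lem:clear}
Let $\gamma\in(0,1)$ and $C_\gamma=nm\phi\,(6R\phi m^2)^{1/\gamma}$.
In a $\phi$-smoothed game, let $\varepsilon^*$ be the least $\gamma$-clearance of an open corner with $\|x\|_\infty\leq R$, or $\infty$ if there is none.
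Then $\Pr[\varepsilon^*\leq\varepsilon]\leq C_\gamma\varepsilon$ for all $\varepsilon>0$.
\end{lem}

\begin{proof}
Fix $k\geq1$ and $r=\lfloor\gamma k\rfloor$.
Fix a set $D$ of $k$ vertices, and disjoint sets $A$ and $N'$ of $k$ and $r+1$ edges.
Consider any $\tau$ for which $\tau\cup A$ is a basis that avoids $N'$ and gives rise to $D$, $\tau$, and $A$ as in Section~\ref{sec:progress}.
Its matrix $J$ and the number $\beta$ are not random.
Let $\mathcal E_\tau$ be the event that this basis defines a corner $x$ with $\|x\|_\infty\leq R$ at which all edges of $N'$ have offset at most $\varepsilon/\beta$.
If $\varepsilon^*\leq\varepsilon$, then one of these events occurs.

Let $Q_\tau$ be the set of all $t\in[-R,R]^D$ for which $x^\tau(t)$ gives a non-negative offset to every edge outside $A\cup N'$ that starts outside $D$.
It depends only on the weights outside $A\cup N'$, on which we condition.
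The event $\mathcal E_\tau$ requires $x_D\in Q_\tau$.
The weights on $A$ that make these edges tight at $x^\tau(t)$ are an affine function of $t$, with determinant $\pm\det J$.
Hence $x_D\in Q_\tau$ has probability at most $\phi^k|\det J|\vol(Q_\tau)$.
Once the weights on $A$ are drawn, $x$ is fixed, and each weight on $N'$ has to fall into an interval of length $\varepsilon/\beta$.

The singular values $s_i$ of $J$ satisfy $\sum_is_i^2\leq2k$.
As $\max\{1,s\}\leq\exp(s^2/2)$, we have
\[
|\det J|\leq\beta^{r+1}\prod_i\max\{1,s_i\}\leq3^k\beta^{r+1}.
\]
The powers of $\beta$ cancel, which leaves
\[
\Pr[\mathcal E_\tau]\leq(3\phi)^k(\phi\varepsilon)^{r+1}\,\mathbb E[\vol(Q_\tau)].
\]

Now fix $t$.
If $t\in Q_\tau$, then $x^\tau(t)$ is the valuation of the game in which $A\cup N'$ is deleted and the vertices of $D$ are terminals with values $t$.
So $t\in Q_\tau\cap Q_{\tau'}$ with $\tau\neq\tau'$ implies $x^\tau(t)=x^{\tau'}(t)$, and an edge of $\tau'\setminus\tau$ is tight at $x^\tau(t)$.
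This has probability $0$, because $x^\tau(t)$ does not depend on the weight of that edge.
Thus $\sum_\tau\Pr[t\in Q_\tau]\leq1$, and integrating over $t$ gives $\sum_\tau\mathbb E[\vol(Q_\tau)]\leq(2R)^k$.

There are at most $m^{2k+r+1}$ choices for $(D,A,N')$.
As $k<(r+1)/\gamma$, the total probability for this $k$ is at most
\[
(6R\phi m^2)^k(m\phi\varepsilon)^{r+1}\leq(C_\gamma\varepsilon/n)^{r+1}.
\]
We may assume $C_\gamma\varepsilon\leq1$, in which case this is at most $C_\gamma\varepsilon/n$.
Summing over $k\leq n$ completes the proof.
\end{proof}

\begin{thm}\label{thm:random}
On a $\phi$-smoothed game, objective improvement with the random rule makes at most $(m\phi h)^{O(h\log 2h)}$ calls in expectation.
The expectation is over the weights and the draws of the rule, and the initial strategy may depend on the weights.
\end{thm}

\begin{proof}
We can choose $\gamma$ as in Lemma~\ref{lem:random} with $1/\gamma=O(h\log2h)$.
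Put $c=1/(100nh^2)$, and fix weights for which the game is sharp.
Call an update a success if it lowers $\Phi$ by at least $c\varepsilon^*$.
A corner $x$ returned for $\sigma$ has $F(x)\leq\Phi(\sigma)$ and $\|x\|_\infty\leq R$.
If it is open, Lemma~\ref{lem:random} shows that the next update is a success with probability at least $1/2$, whatever happened before.

The value of $\Phi$ never increases, it lies in $[0,2nh]$, and there are at most $2^m$ strategies.
So there are at most $Z=\min\{2^m,\,2nh/(c\varepsilon^*)\}$ successes, and at most $2Z$ calls return an open corner in expectation.
Once a call returns $\val$, at most one more call follows.
The expected number of calls is thus at most $2\,\mathbb E[Z]+2$, and Lemma~\ref{lem:clear} gives
\[
\mathbb E[Z]\leq1+\int_1^{2^m}\frac{2nhC_\gamma}{c\,s}\,ds\leq1+\frac{2nmhC_\gamma}{c}=(m\phi h)^{O(1/\gamma)}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:small}
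Let $\lambda<1/3$.
Then objective improvement never stalls on a sharp game.
On a $\phi$-smoothed game, every greedy implementation makes at most $(m\phi)^{O(1/(1-3\lambda))}$ calls in expectation.
\end{thm}

\begin{proof}
In a stall, the current strategy $\sigma$ is greedy for an open corner $x$ with $\Phi(\sigma)=F(x)$, which contradicts Corollary~\ref{cor:small}.
Every update at an open corner is therefore greedy.
With $\gamma$ as in that corollary, it lowers $\Phi$ by at least $\gamma\varepsilon^*$, and the previous proof applies with $c=\gamma$.
\end{proof}

The constant $1/3$ cannot be raised in a statement about all greedy implementations.

\begin{obs}\label{obs:third}
For every $\lambda>1/3$, there are a constant $\phi$ and $\phi$-smoothed games with $4K$ vertices on which, almost surely, a greedy implementation with a suitable start and fallback stalls $2^K-1$ times.
\end{obs}

\begin{proof}
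Take $K$ disjoint copies of the game from Section~\ref{sec:outline}, with small uniform noise.
For a set of copies, use the stalling strategy on these and co-optimal strategies on the others.
This stalls whenever the set is non-empty.
The values of $\Phi$ are the subset sums of $K$ independent continuous random variables, so they are almost surely distinct.
A fallback may visit these strategies in decreasing order of $\Phi$.
\end{proof}

This observation exploits a poor fallback.
The next section gives a lower bound in which the fallback plays no part.

\section{Keeping Ties Can Be Slow}\label{sec:lower}

\begin{thm}\label{thm:lower}
Fix $\lambda\in(1/2,1)$.
There is a $\delta_0>0$ and, for every $K\geq1$, a game with $O(K^2)$ vertices, outdegree at most two, uniform discount factor $\lambda$, weights in $[-1/2,1/2]$, and a fixed order of its edges, with the following property.

After any change of the weights by at most $\delta_0$ each, there is an initial strategy from which the conservative rule and the ordered rule make at least $2^K$ calls.
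Each of these calls has a unique optimum, and none ends in a stall.
\end{thm}

We first describe a Boolean network that runs for $2^K$ steps, and then a game in which every call performs one of these steps.
Throughout, constants may depend on $\lambda$.
We fix an integer $a\geq1$ with
\[
\theta:=\lambda^a\leq\min\{1/8,\ 2\lambda-1,\ 1-\lambda\},
\]
and put $\rho=1/\theta$.

\subsection{A Slow Network}

Exponentially long runs of threshold networks are classical~\cite{GO81}.
We need a network of a particular shape, and obtain it from the usual handshake of asynchronous circuits~\cite{MB59}.
It has bits $g_i$ (`go') and $d_i$ (`done') for $0\leq i\leq K$, and bits $p_i$ and $q_i$ for $1\leq i\leq K$.
All bits are updated simultaneously, by $g_K'=1$, $d_0'=g_0$, and, for $1\leq i\leq K$,
\begin{align*}
g_{i-1}'&=g_i\wedge(\neg p_i\vee q_i), & p_i'&=g_i\wedge(p_i\vee d_{i-1}),\\
q_i'&=p_i\wedge(q_i\vee\neg d_{i-1}), & d_i'&=\operatorname{majority}(q_i,d_{i-1},d_i).
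\end{align*}
In the initial state, only $g_K$ is $1$.

\begin{lem}\label{lem:slow}
The state changes in each of the first $2^K$ steps.
\end{lem}

\begin{proof}
Let $\mathcal N_i$ consist of $d_0$ and the bits $g_{j-1},p_j,q_j,d_j$ for $1\leq j\leq i$.
Its only outside input is $g_i$, and it does not change while all its bits equal $g_i$.
We claim the following.
If all bits of $\mathcal N_i$ equal $c$ and $g_i$ is held at $1-c$, then $d_i$ eventually changes, and all bits of $\mathcal N_i$ equal $1-c$ when it first does.
For $c=0$, this takes at least $2^i$ steps.

This is clear for $i=0$.
For $i>0$ and $c=0$, the induction hypothesis shows that the following changes happen in this order:
\[
g_{i-1}{\uparrow},\ \ d_{i-1}{\uparrow},\ \ p_i{\uparrow},\ \ g_{i-1}{\downarrow},\ \ d_{i-1}{\downarrow},\ \ q_i{\uparrow},\ \ g_{i-1}{\uparrow},\ \ d_{i-1}{\uparrow},\ \ d_i{\uparrow}.
\]
Each of the two rises of $d_{i-1}$ takes at least $2^{i-1}$ steps.
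For $c=1$, the bits $g_{i-1}$ and $p_i$ fall first.
Then $q_i$ and $d_{i-1}$ fall, and $d_i$ falls once both have.
This proves the claim.

So $d_K$ changes, but not before step $2^K$.
As a state that is unchanged by one step never changes again, the lemma follows.
\end{proof}

We now put the network into the form that the game will realise.
We write $z'$ for the successor of a state $z$.

\begin{lem}\label{lem:normal}
There is a multiset of \emph{links} $c\to b$ between distinct bits, each with a \emph{strength} $W=\rho^j$, $0\leq j\leq6K+2$, and there are thresholds $T_b\geq-1/2$, with the following properties.
Every bit is the source of a link and belongs to $O(1)$ links.
For
\[
\inp_b(z)=\sum_{c\to b}W\,(1-z_c)+z_b\sum_{b\to c}\rho W ,
\]
where $W$ is the strength of the respective link, we have $z_b'=1$ if, and only if, $\inp_b(z)>T_b$.
Moreover, $1/2\leq|\inp_b(z)-T_b|\leq\rho^{6K+4}$ for all states $z$.
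\end{lem}

\begin{proof}
Let $M_i=\rho^{6i-2}$, $Q_i=\rho^{6i}$, and $P_i=\rho^{6i+2}$, and consider this table.
\[
\begin{array}{c|c|c}
\text{bit}&\text{linear form}&\text{threshold}\\\hline
g_K&3d_K&-1/2\\
d_0&P_0g_0&P_0/2\\
g_{i-1}&M_i(2g_i-p_i+q_i)&3M_i/2\\
p_i&P_ig_i+d_{i-1}&P_i+1/2\\
q_i&Q_ip_i-d_{i-1}&Q_i-1/2\\
d_i&3\rho q_i+d_{i-1}&3\rho+1/2
\end{array}
\]
Let $I(b)\geq1$ be $\rho$ times the sum of the absolute values of the coefficients of $b$ in the middle column.
As $\rho\geq8$, we have
\[
I(d_i)=3\rho,\qquad I(q_i)\leq Q_i/4,\qquad I(p_i)\leq P_i/4,\qquad I(g_i)\leq M_{i+1}/4 .
\]
Add $I(b)\,b$ to the form of each bit $b$.
By these bounds, each form now exceeds its threshold exactly when the bit is updated to $1$, and it always differs from the threshold by at least $1/2$.

Give $g_i$ and $q_i$ the parity of $i$, and give $p_i$ and $d_i$ the parity of $i+1$.
In the table, positive coefficients join bits of different parity, and negative coefficients join bits of equal parity.
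We replace all odd bits by their complements, which only renames the states.
All coefficients from the table then become negative, while the coefficients $I(b)$ are retained.
We split each coefficient from the table into one, two, or three links, and move the constants into the thresholds.
This gives the form $\inp_b$, with $0\leq\inp_b(z)\leq\rho^{6K+4}-1/2$.
Finally, we clip $T_b$ to the interval from $-1/2$ to $\max_z\inp_b(z)+1/2$.
\end{proof}

\subsection{The Game}

We use weights in $[-4,4]$ and allow each to be perturbed by at most
\[
\delta=\frac{\theta}{32(a+4)}.
\]
Scaling all weights by $1/8$ does not affect the run, and gives Theorem~\ref{thm:lower} with $\delta_0=\delta/8$.
Unperturbed weights are $0$ unless stated otherwise.
There are four kinds of vertices.
\begin{itemize}
\item The \emph{ground} $o$ is a maximiser vertex with a self-loop.
\item A \emph{relay} is a maximiser vertex with one outgoing edge.
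\item A \emph{floater} is a vertex whose outgoing edges will never be tight.
It is a \emph{balloon} (a minimiser vertex with a self-loop of weight $4$), a \emph{sandbag} (a maximiser vertex with a self-loop of weight $-4$), or a \emph{sensor} (a maximiser vertex with two edges of weight $-4$).
\item A \emph{prop} with base $s$, load $u$, and shift $c$ has a \emph{base edge} of weight $\lambda c$ to $s$, which comes first in the order, and a \emph{load edge} to the floater $u$.
It is a \emph{ceiling} if it belongs to the maximiser, and a \emph{floor} otherwise.
\end{itemize}
After the perturbation, the two edges of a prop have equal offsets exactly when $x_u=x_s+\tilde c$, for some $\tilde c$ with $|\tilde c-c|\leq4\delta$.
The base edge has the smaller offset when $x_u$ is below this level for a ceiling, and above it for a floor.

An \emph{attenuator} of length $\ell$ on a vertex $u_0$ has balloons $u_1,\dots,u_\ell$.
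For $1\leq l\leq\ell+1$, it has a path of $a$ relays that starts at a relay $s_l$ and leads into $u_{l-1}$.
For $1\leq l\leq\ell$, it has one ceiling with base $s_l$ and load $u_l$ for each shift $i\theta/4$, where $i$ is an integer with $|i|\leq\lceil\rho\rceil$.
We call $s_{\ell+1}$ its \emph{tip}.

Put $L=6K+6$ and $\kappa=\lambda\theta^{L+1}$.
The game consists of the ground and the following parts.
\begin{enumerate}
\item Every bit $b$ is a balloon.
It is the load of a ceiling with shift $1$ and of a floor with shift $-1$, both based on $o$.

\item Every link $c\to b$ of strength $\rho^j$ has its own attenuator of length $L-j-1$ on $c$, its own attenuator of length $L-j$ on $b$, and a sensor whose edges lead to the two tips.
The sensor is the load of a floor based on $o$.
It is also the base of two ceilings, each with a new balloon as its load.
These three props have shift $0$.

\item Every bit $b$ carries ballast.
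Let
\[
S_b=(1-\lambda)\Big(1+\sum\ \sum_{l=1}^{\ell}\theta^l\Big),
\]
where the outer sum ranges over the attenuators on $b$, and $\ell$ is their length.
The number $S_b+\kappa T_b$ is non-negative and $O(1)$.
A greedy expansion in powers of $\lambda$ gives an integer $0\leq n_0=O(1)$ and $O(K)$ digits $n_j\in\{0,1\}$ with
\begin{equation}\label{eq:ballast}
\Big|(1-\lambda)\sum_{j\geq0} n_j\lambda^j-S_b-\kappa T_b\Big|\leq\kappa/4 .
\end{equation}
We add a path of $O(K)$ relays that leads into $b$.
On its vertex at distance $j\geq0$ from $b$, we base $n_j$ floors with shift $0$, each with a new sandbag as its load.
\end{enumerate}
There are $O(K)$ bits and links, so the game has $O(K^2)$ vertices.

\subsection{Cancelling the Noise}

A sensor sees its two bits through exponentially small factors, so the noise would normally decide which edge it prefers.
We cancel the noise by choosing one \emph{active} ceiling on each level of each attenuator.
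The \emph{yield} of an edge $e=(v,v')$ at $x$ is $w_e+\lambda x_{v'}$.

\begin{lem}\label{lem:calibrate}
For every perturbation and every attenuator of length $\ell$, there are a choice of active ceilings and numbers $\zeta_0,\dots,\zeta_\ell\in[-1/4,1/4]$ with the following property.
Whenever the edges of its relays and active ceilings are tight, $x_{u_l}=\zeta_l+\theta^l(x_{u_0}-\zeta_0)$ holds for all $l$, and the sensor edge to its tip has the yield
\[
-4+\lambda\theta^{\ell+1}(x_{u_0}-\zeta_0).
\]
\end{lem}

\begin{proof}
The yield differs from $-4+\lambda\theta x_{u_\ell}$ by a constant of absolute value at most $(a+1)\delta$.
It thus equals $-4+\lambda\theta(x_{u_\ell}-\zeta_\ell)$ for some $|\zeta_\ell|\leq1/4$.

Given $\zeta_l$ with $l\geq1$, we activate a ceiling on level $l$ whose shift $c$ satisfies $|\zeta_l-c|\leq\theta/8$.
Tightness then gives $x_{u_l}=\theta x_{u_{l-1}}+c+\nu$ for a constant $\nu$ with $|\nu|\leq(a+4)\delta=\theta/32$.
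We put $\zeta_{l-1}=(\zeta_l-c-\nu)/\theta$.
Then $|\zeta_{l-1}|\leq1/4$ and $x_{u_l}-\zeta_l=\theta(x_{u_{l-1}}-\zeta_{l-1})$.
\end{proof}

We fix these choices, and define a strategy $\sigma[z]$ for every state $z$ of the network.
The sensor of a link $c\to b$ selects the attenuator on $c$ if $z_c=1$, and the attenuator on $b$ otherwise.
A ceiling in an attenuator selects its load edge if its shift is smaller than that of the active ceiling on its level.
All other props select their base edges.

\subsection{One Call Is One Step}

\begin{lem}\label{lem:step}
The function $f_{\sigma[z]}$ has a unique minimiser $x$ among the solutions, and $F(x)>0$.
The strategy $\sigma[z']$ is greedy for $x$.
Every vertex with two edges of least offset at $x$ is a prop at which both $\sigma[z]$ and $\sigma[z']$ select the base edge.
\end{lem}

\begin{proof}
We give every floater one active prop, among those of which it is the load.
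In the attenuators, this has been done.
For a bit $b$, we take its ceiling if $z'_b=1$, and its floor otherwise.
Every other floater is the load of only one prop.

We assign to every floater the load edge of its active prop, and to every other vertex its selected edge.
Apart from the loop at $o$, the assigned edges form a spanning tree rooted at $o$, in which each vertex is joined to its parent by its assigned edge.
They are therefore a basis, and their offsets are affine coordinates on $\R^V$.
Let $x$ be the point where these offsets vanish.

\emph{The point $x$ is a solution, and $\sigma[z']$ is greedy for it.}
We have $|x_o|\leq\delta/(1-\lambda)$.
Hence every sensor has a value within $1/4$ of $0$, and $x_b$ is within $1/4$ of $2z_b'-1$ for every bit $b$.
By Lemma~\ref{lem:calibrate}, the balloons in attenuators have values in $[-2,2]$.
The same follows for all relays, and all floaters have values in $[-3,3]$.
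The edges that leave floaters thus have positive offsets, so $F(x)>0$.

Both edges of an active prop are tight, and it selects its base edge.
Distinct shifts on the same level, or at the same bit, differ by at least $\theta/4>8\delta$, so the perturbation preserves their order.
Consequently, the unselected edge of every inactive prop has a positive offset.
This shows that $x$ is a solution.

By Lemma~\ref{lem:calibrate}, the edges of the sensor of $c\to b$ have yields of the form
\[
-4+\lambda\theta^{\ell+1}(x_c-\zeta)\qquad\text{and}\qquad-4+\lambda\theta^{\ell+2}(x_b-\zeta'),
\]
with $|\zeta|,|\zeta'|\leq1/4$.
Both brackets have absolute values in $[1/2,3/2]$, and the first is positive exactly when $z'_c=1$.
As $\theta<1/3$, the first yield is strictly larger if $z'_c=1$, and strictly smaller otherwise.
The edge selected by $\sigma[z']$ is thus the sensor's only edge of least offset.

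\emph{The point $x$ is the only optimum.}
We show that all coefficients of $f_{\sigma[z]}$ in the new coordinates are positive.
Consider the part of $f_{\sigma[z]}$ that comes from the edges selected at floaters.
In the original coordinates, it has the coefficient $-(1-\lambda)$ at a balloon, $1-\lambda$ at a sandbag, $1$ at a sensor, and $-\lambda$ at a selected tip.
Let the \emph{force} $\Gamma_v$ be its rate of change when $x_v$ is raised and the descendants of $v$ follow, keeping the offsets of their assigned edges.

The force at $v$ is its own coefficient, plus $\lambda$ times the forces at its children that are relays or props, plus $1/\lambda$ times the force at a child that is a floater.
An active prop thus passes the force at its load on to its base unchanged, while inactive props are leaves with force $0$.
The coefficients of $f_{\sigma[z]}$ in the new coordinates are as follows.
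\[
\begin{array}{l|l}
\text{assigned edge}&\text{coefficient}\\\hline
\text{loop at }o&1+\Gamma_o/(1-\lambda)\\
\text{edge of a relay }v&1+\Gamma_v\\
\text{selected edge of an inactive prop}&1\\
\text{base edge of an active prop }v\text{ with load }u&1+\pi_v\Gamma_u/\lambda\\
\text{load edge of an active prop }v\text{ with load }u&-\pi_v\Gamma_u/\lambda
\end{array}
\]
It therefore suffices to show that the force is non-negative at $o$, exceeds $-1$ at the relays, lies in $(-\lambda,0)$ at the loads of active ceilings, and lies in $(0,\lambda)$ at the loads of active floors.

Sandbags have force $1-\lambda\in(0,\lambda)$, and the relays that carry ballast have non-negative forces.
The two balloons on a sensor have force $-(1-\lambda)$ each.
The sensor thus has force $2\lambda-1\in(0,\lambda)$.

In an attenuator, the tip has force $-\lambda$ if it is selected, and $0$ otherwise.
For $1\leq l\leq\ell$, we have
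\[
\Gamma_{s_l}=\Gamma_{u_l}=-(1-\lambda)+\theta\,\Gamma_{s_{l+1}} .
\]
As $1-\lambda+\theta\lambda<\lambda$, these forces lie in $(-\lambda,0)$, and those at all its relays lie in $[-\lambda,0]$.
The attenuator contributes $-(1-\lambda)\sum_{l=1}^\ell\theta^l$ to the force at its bit, and a further $-\lambda\theta^{\ell+1}$ if its tip is selected.

For a link $c\to b$ of strength $W$, this further contribution is $-\kappa\rho Wz_c$ at $c$ and $-\kappa W(1-z_c)$ at $b$.
Without its ballast, a bit $b$ would thus have the force $-S_b-\kappa\,\inp_b(z)$.
By~\eqref{eq:ballast},
\[
\big|\Gamma_b-\kappa\,(T_b-\inp_b(z))\big|\leq\kappa/4 .
\]
By Lemma~\ref{lem:normal}, $\Gamma_b$ is negative if $z'_b=1$ and positive otherwise, as required.
Moreover,
\[
|\Gamma_b|\leq2\kappa\rho^{6K+4}=2\lambda\theta^3<\theta\leq2\lambda-1<\lambda .
\]
Finally, $\Gamma_o$ is the sum of the forces at the sensors and the bits.
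It is positive, because there are at least as many sensors as bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We start from $\sigma[z]$ for the initial state $z$ of the network.
Every bit is the source of a link.
So whenever $z'\neq z$, Lemma~\ref{lem:step} shows that some sensor has an edge of strictly smaller offset than its current one, and there is no stall.
By the same lemma, both rules then update $\sigma[z]$ to $\sigma[z']$.
By Lemma~\ref{lem:slow}, this happens in each of the first $2^K$ iterations.
\end{proof}

Uniform noise on $[-\delta_0,\delta_0]$ makes these games $\phi$-smoothed for a constant $\phi$.
Together with Theorem~\ref{thm:random}, this answers our question.

\begin{cor}
For every fixed $\lambda\in(1/2,1)$, there are $\phi$-smoothed games with constant $\phi$ on which, from the worst initial strategy for the drawn weights, the conservative and the ordered rule make $2^{\Omega(\sqrt n)}$ calls, while the random rule makes $n^{O(1)}$ calls in expectation.
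\end{cor}

\section{Discussion}\label{sec:discuss}

Ties are a permanent feature of objective improvement, and switching between tied edges leaves the objective unchanged at the current corner.
It is natural to postpone such switches until nothing else is available.
We have shown that this can cost a superpolynomial factor for every fixed discount factor above $1/2$, including the value $0.9$ used in the experiments of~\cite{DDS26}.
Redrawing the ties in every iteration gives a polynomial smoothed bound for each fixed discount factor, takes linear time per update, and preserves the symmetry between the players.

Three questions remain.
First, the exponent in Theorem~\ref{thm:random} grows with $1/(1-\lambda)$, and is far too large to predict practical running times.
We do not know whether a bound polynomial in $m$, $\phi$, and $1/(1-\lambda)$ holds.
Second, the initial strategy in Theorem~\ref{thm:lower} is chosen after the perturbation.
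Our upper bounds allow this as well, but the conservative rule might do better from a start that is fixed in advance or drawn at random.
Third, for discount factors between $1/3$ and $1/2$, our only lower bound relies on a poor fallback.
The smoothed complexity of the conservative rule with a random fallback is open in this range.

\end{document}
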